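# A short proof of the error expansions for binned kernel functional approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

González-Manteiga, Sánchez-Sellero and Wand (1996) found the leading term of the mean squared error incurred when a kernel functional estimator is computed from simply or linearly binned data. We obtain both expansions from one short argument. Binning is written as two independent random roundings, and a change of variable replaces their limit theorem for fractional parts. The sample size is fixed, and the kernel is even with bounded continuous third derivatives. Certain lower derivatives, evaluated at the difference of two observations, must also be square integrable. This condition is automatic for bounded kernels. It is unstated in the original, and we show that it cannot simply be omitted. The density need not be continuous, and the binwidths may shrink at unrelated rates.

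*Keywords:* Binned kernel estimator; Linear binning; Mean squared error; Stochastic rounding

## 1. Introduction

### 1.1. Motivation

Data-driven bandwidths are usually computed from sums over all pairs of observations. Moving the data to a grid makes these sums cheap, at the price of an error that has to be quantified.

The smallest example shows how this error behaves. Take the kernel $L(x)=x^2$ and one observation, lying a fraction $u$ of the way across a cell of width $\delta$. The exact sum is $L(0)=0$. Linear binning gives $2\delta^2u(1-u)$, which is the mean squared distance between two independent random roundings of the observation. If $u$ were uniformly distributed, the mean squared error would be $2\delta^4/15$. This is indeed the leading term for every density.

The general expansions, for simple and for linear binning, form Theorem 1 of González-Manteiga et al. (1996). Their proof makes a Taylor expansion for each rule and computes the mean and variance of its main part. It rests on a lemma, extending one of Hall (1983), that gives the joint limit distribution of the data and their positions within the cells. That lemma is proved for continuous densities by a decomposition into cells, a boundary estimate and two Riemann sum approximations. The mean square control of the remainders, the passage from distributions to moments and the variance calculations are left to the reader.

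Our purpose is to give a simpler proof with every step included. We keep the Taylor expansion but perform it once, for both rules. No limit distribution is needed, because translating the variable of integration gives the required moments directly. The binning rule then enters only through its order and two constants, and the coefficients follow from squaring two sums that do not involve the grid.

The closest other result known to us is Theorem 5(a) of Bouleau (2006). Using characteristic functions, he finds the limiting mean squared effect of nearest-point rounding on a continuously differentiable Lipschitz function. This essentially covers simple binning with equal binwidths, but not linear binning. The tools we combine are classical. General binning rules were treated through their weights by Hall and Wand (1996), and the moments of stochastic rounding can be found in Chen (2020, Lemma 1). The limit (A.3) below is a multivariate form of Fejér's lemma (Fejér, 1910; see also Kahane, 1980). We prove it by the translation argument familiar from the Riemann–Lebesgue lemma, averaged over a uniform shift as in dithering (Schuchman, 1964; see also Janson, 2006, Remark 2.4). Counting pairs by their overlap goes back to Hoeffding (1948).

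Section 2 states the theorem and discusses its hypotheses, and Section 3 concludes. The whole proof is in Appendix A.

### 1.2. Notation

The indices $a,b$ run over the observations $1,\ldots,n$, and $i,j$ over the coordinates $1,\ldots,d$. We write $e_i$ for the $i$th unit vector and $L^{(r)}$ for the partial derivative of $L$ with multi-index $r$, whose order is $|r|=r_1+\cdots+r_d$. Indicators are written $I(\cdot)$, and $\|Z\|_2=\{E(Z^2)\}^{1/2}$. The largest of the binwidths $\delta_1,\ldots,\delta_d>0$ is $\Delta$. All limits are taken as $\Delta\to0$, with the sample size, kernel and density fixed.

## 2. Main results

### 2.1. General densities

Let $X_1,X_2,\ldots$ be independent with density $f$ on $\mathbb R^d$, the first $n$ being the sample. Let $L:\mathbb R^d\to\mathbb R$ be even. The estimator and its binned version are

$$
\hat\theta=n^{-2}\sum_{a,b}L(X_a-X_b),\qquad
\tilde\theta_\delta=n^{-2}\sum_{\ell,\ell'\in\mathbb Z^d}L(g_\ell-g_{\ell'})\,c_\ell c_{\ell'},
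$$

where

$$
g_\ell=(\delta_1\ell_1,\ldots,\delta_d\ell_d),\qquad
c_\ell=\sum_a\prod_i w(X_{ai}/\delta_i-\ell_i).
$$

*Simple binning* uses $w(t)=I(-\frac12<t\le\frac12)$ and has order $k=1$. *Linear binning* uses $w(t)=\max(0,1-|t|)$ and has order $k=2$. For the rule under consideration put $L_i=L^{(ke_i)}$ and

$$
\begin{aligned}
\lambda_i&=L_i(0), & B_{ij}&=E\{L_i(X_1-X_2)L_j(X_1-X_2)\},\\
A_i&=E\{L_i(X_1-X_2)\},\qquad & C_{ij}&=E\{L_i(X_1-X_2)L_j(X_1-X_3)\}.
\end{aligned}
$$

The integrability condition is

$$
E\{L^{(r)}(X_1-X_2)^2\}<\infty\quad\text{for}\quad
\begin{cases}
|r|=1,2 & \text{(simple binning)},\\
r=2e_1,\ldots,2e_d & \text{(linear binning)}.
\end{cases}
\tag{2.1}
$$

**Theorem 1.** *Let $L$ be even, with bounded continuous partial derivatives of third order. Assume (2.1), which holds for every $f$ if $L$ is bounded. Then, as $\Delta\to0$, simple binning satisfies*

$$
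E\{(\hat\theta-\tilde\theta_\delta)^2\}
=\sum_i\frac{\delta_i^2(n-1)}{3n^3}\{B_{ii}+(n-2)C_{ii}\}+o(\Delta^2),
\tag{2.2}
$$

*and linear binning satisfies*

$$
\begin{aligned}
E\{(\hat\theta-\tilde\theta_\delta)^2\}
={}&\sum_i\frac{\delta_i^4}{180n^3}\Big\{(1+5n)\lambda_i^2+(2+10n)(n-1)\lambda_iA_i\\
&\qquad+5(n-1)(n-2)(n-3)A_i^2\\
&\qquad+11(n-1)B_{ii}+21(n-1)(n-2)C_{ii}\Big\}\\
&+\sum_{i\ne j}\frac{\delta_i^2\delta_j^2}{36n^3}\Big\{n\lambda_i\lambda_j+2n(n-1)\lambda_iA_j\\
&\qquad+(n-1)(n-2)(n-3)A_iA_j\\
&\qquad+2(n-1)B_{ij}+4(n-1)(n-2)C_{ij}\Big\}+o(\Delta^4).
\end{aligned}
\tag{2.3}
$$

Since $\Delta^{2k}\le\sum_{i,j}\delta_i^k\delta_j^k\le d^2\Delta^{2k}$, these are exactly the expansions of González-Manteiga et al. (1996), remainders included. Their assumption that each ratio $\delta_i/\delta_j$ has a positive finite limit is not needed. Nor is the continuity of $f$ that their lemma requires.

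### 2.2. Heavy-tailed densities

The original statement has no integrability hypothesis, so the role of (2.1) should be made clear. It can fail only if the kernel is unbounded and the density has an infinite fourth moment.

For linear binning, (2.1) says only that the constants in (2.3) are finite. For simple binning it also involves second derivatives, which do not appear in (2.2). Some such addition is unavoidable: read literally, the original statement fails for certain unbounded kernels, even when all of its constants are finite.

**Proposition 1.** *For $d=n=2$ there are a continuous density $f$ and a smooth even $L$ with bounded third derivatives having the following properties. All constants in (2.2) and (2.3) are finite, but under simple binning $E\{(\hat\theta-\tilde\theta_\delta)^2\}=\infty$ along a sequence with $\delta_1=\delta_2\to0$.*

These facts are verified in Appendix B. The derivation of (2.2) and (2.3) does not use them.

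## 3. Conclusions

Under the smoothness and integrability conditions of Theorem 1, the two binning rules can be analysed together. To leading order, the error is a weighted sum of values of one periodic function, and its mean square depends on that function only through its mean and variance over a period.

This also accounts for the form of (2.3). The squared mean, $1/36$, contributes to every pair of directions, while the variance, $1/180$, contributes only when $i=j$. The diagonal coefficients $1+5n$, $2+10n$, $11=1+10$ and $21=1+20$ are the sums of these two contributions.

## Appendix A. Proof of Theorem 1

*Step 1: Round twice.* For real $t$, the weights $w(t-m)$, $m\in\mathbb Z$, sum to one. Let $\varepsilon_t$ equal $m-t$ with probability $w(t-m)$. Then $|\varepsilon_t|\le1$, and $p(t)=E(\varepsilon_t^k)$ has period one. Write $\mu$ and $\sigma^2$ for the mean and variance of $p$ over a period.

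- For simple binning, $p(t)=-t$ on $(-\frac12,\frac12]$. Hence $\mu=0$ and $\sigma^2=1/12$.
- For linear binning and $0\le t<1$, $\varepsilon_t+t$ is a Bernoulli variable with mean $t$, so $E(\varepsilon_t)=0$ and $p(t)=t(1-t)$. Hence $\mu=1/6$ and $\sigma^2=1/30-1/36=1/180$.

Given the sample, draw variables $Y_{ai}$ and $Y'_{ai}$, all independent, each distributed as $X_{ai}+\delta_i\varepsilon_{X_{ai}/\delta_i}$. Let $P^*$ and $E^*$ refer to these draws. Then $c_\ell=\sum_aP^*(Y_a=g_\ell)=\sum_bP^*(Y'_b=g_\ell)$, and so

$$
\tilde\theta_\delta=n^{-2}\sum_{a,b}E^*L(Y_a-Y'_b).
\tag{A.1}
$$

Fix $a$ and $b$, possibly equal, and put $\eta=(Y_a-X_a)-(Y'_b-X_b)$. Then $|\eta_i|\le2\Delta$ and

$$
E^*(\eta_i^k)=\delta_i^k\{p(X_{ai}/\delta_i)+(-1)^kp(X_{bi}/\delta_i)\}.
$$

Expand $L(X_a-X_b+\eta)$ to second order in $\eta$. The remainder is uniformly $O(\Delta^3)$, since the third derivatives are bounded. If $k=1$, the quadratic terms are $O(\Delta^2)$ in $\|\cdot\|_2$ by (2.1). If $k=2$, the $\eta_i$ are independent and centred under $P^*$, so $E^*$ removes the linear and the mixed quadratic terms. In either case

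$$
E^*L(Y_a-Y'_b)-L(X_a-X_b)=\frac1k\sum_iL_i(X_a-X_b)\,E^*(\eta_i^k)+R_{ab},
$$

with $\|R_{ab}\|_2=O(\Delta^{k+1})$.

Now sum over $a$ and $b$. Because $L_i(-x)=(-1)^kL_i(x)$, the two terms of $E^*(\eta_i^k)$ contribute equally. With $T_{ai}=\sum_bL_i(X_a-X_b)$, we obtain

$$
\tilde\theta_\delta-\hat\theta=\frac{2}{kn^2}\sum_{a,i}\delta_i^k\,T_{ai}\,p(X_{ai}/\delta_i)+R,
\qquad \|R\|_2=O(\Delta^{k+1}).
\tag{A.2}
$$

By (2.1), each $T_{ai}$ is square integrable, so the main term is $O(\Delta^k)$ in $\|\cdot\|_2$. By the Cauchy–Schwarz inequality, dropping $R$ changes the mean square by $O(\Delta^{2k+1})$.

*Step 2: Translate.* Regard the sample as a point $X\in\mathbb R^{nd}$, and let $\delta$ multiply or divide coordinate $(a,i)$ by $\delta_i$. Apart from deterministic factors, each term in the square of the main term has the form $G(X)q(X/\delta)$, where

$$
G(X)=T_{ai}T_{bj},\qquad q(u)=p(u_{ai})p(u_{bj}).
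$$

The function $\gamma(x)=G(x)f(x_1)\cdots f(x_n)$ is integrable and does not depend on $\delta$. For every $u\in[0,1]^{nd}$, a change of variable gives

$$
E\{G(X)q(X/\delta)\}=\int\gamma(x+\delta u)\,q(x/\delta+u)\,dx=\int\gamma(x)\,q(x/\delta+u)\,dx+o(1).
$$

The $o(1)$ is uniform in $u$, because $|q|\le1$ and translation is continuous in $L^1$: for any integrable $\gamma$, $\int|\gamma(x+y)-\gamma(x)|\,dx\to0$ as $y\to0$.

Integrate over $u$. By periodicity, the integral of $q(x/\delta+u)$ over $u$ does not depend on $x$. Therefore

$$
E\{G(X)q(X/\delta)\}\to E\{G(X)\}\int_{[0,1]^{nd}}q(u)\,du
=E(T_{ai}T_{bj})\{\mu^2+\sigma^2I(a=b,\ i=j)\}.
\tag{A.3}
$$

Add these finitely many terms and put $S_i=\sum_aT_{ai}$. Since $T_{1i},\ldots,T_{ni}$ are identically distributed,

$$
E\{(\hat\theta-\tilde\theta_\delta)^2\}
=\frac{4}{k^2n^3}\Big\{\sigma^2\sum_i\delta_i^{2k}E(T_{1i}^2)+\mu^2\sum_{i,j}\delta_i^k\delta_j^k\,\frac{E(S_iS_j)}{n}\Big\}+o(\Delta^{2k}).
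\tag{A.4}
$$

*Step 3: Count.* Squaring $T_{1i}=\lambda_i+\sum_{b\ne1}L_i(X_1-X_b)$ gives

$$
E(T_{1i}^2)=\lambda_i^2+2(n-1)\lambda_iA_i+(n-1)B_{ii}+(n-1)(n-2)C_{ii}.
\tag{A.5}
$$

For simple binning, $\mu=0$ and $\sigma^2=1/12$, and $\lambda_i=0$ because $L_i$ is odd. Thus (A.4) is (2.2).

For linear binning, $L_i$ is even and $S_i=n\lambda_i+\sum_{a\ne b}L_i(X_a-X_b)$. There are $n(n-1)$ ordered pairs of distinct indices. Each shares both indices with $2$ such pairs, exactly one index with $4(n-2)$, and no index with $(n-2)(n-3)$. Hence

$$
\begin{aligned}
\frac{E(S_iS_j)}{n}={}&n\lambda_i\lambda_j+n(n-1)(\lambda_iA_j+\lambda_jA_i)\\
&+(n-1)\{2B_{ij}+4(n-2)C_{ij}+(n-2)(n-3)A_iA_j\}.
\end{aligned}
\tag{A.6}
$$

Insert $\sigma^2=1/180$ and $\mu^2=1/36=5/180$ in (A.4). The coefficient of $\delta_i^4/(180n^3)$ is (A.5) plus five times (A.6) with $j=i$. For $i\ne j$, the coefficient of $\delta_i^2\delta_j^2/(36n^3)$ is (A.6), in which $\lambda_iA_j+\lambda_jA_i$ may be replaced by $2\lambda_iA_j$ because the sum runs over ordered pairs. This is (2.3). $\square$

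## Appendix B. Derivation of results in Section 2.2

*Sufficient conditions for (2.1).* Suppose that $L$ and its third derivatives are bounded. Then the quadratic Taylor polynomial of $y\mapsto L(x+y)$ is bounded on the unit ball, uniformly in $x$. All norms on the space of quadratic polynomials are equivalent, so the first and second derivatives of $L$ are bounded, and (2.1) holds.

If only the third derivatives are bounded, the first and second derivatives grow at most quadratically. Then (2.1) holds whenever $f$ has a finite fourth moment.

*Proof of Proposition 1.* Let $v=(1,1)$. Choose a smooth $\psi$ that vanishes outside $[-\frac12,\frac12]^2$ and satisfies $\psi(s)=s_1s_2$ on $[-\frac14,\frac14]^2$. Put

$$
L(x)=\sum_{m\ge1}10^{3m}\{\psi(10^{-m}x-9v)+\psi(-10^{-m}x-9v)\}.
$$

The terms are supported in the disjoint squares $\pm10^m[8.5,9.5]^2$. Thus $L$ is smooth and even, vanishes near $0$, and has bounded third derivatives. Moreover,

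$$
L(9\cdot10^mv+s)=10^ms_1s_2\qquad\text{when }|s_1|,|s_2|\le1.
\tag{B.1}
$$

Let $f$ be a continuous density giving mass $2^{-m}$ to the square $D_m=10^mv+[0,10^{-m}]^2$, for each $m\ge1$.

The difference $X_1-X_2$ lies outside the support of $L$ unless the two observations fall in consecutive squares. If $X_1\in D_{m+1}$ and $X_2\in D_m$, then $X_1-X_2=9\cdot10^mv+s$ with $|s_i|\le10^{-m}$. The opposite order is symmetric. By (B.1), at $X_1-X_2$ we therefore have $|L|\le1$, $|L^{(e_i)}|\le1$ and $L^{(2e_i)}=0$ almost surely. So $\hat\theta$ is bounded and all the constants are finite.

Now take $\delta_1=\delta_2=7\cdot10^{-N}$, with $N$ a positive integer. Since $7$ does not divide $9\cdot10^{m+N}$, every integer multiple of $\delta_i$ is at distance at least $10^{-N}$ from $9\cdot10^m$. On the event $\{X_1\in D_{m+1},\,X_2\in D_m\}$, the difference of the rounded observations is therefore $9\cdot10^mv+s'$ with $10^{-N}\le|s'_i|\le10^{-m}+\delta_i<1$. By (B.1), $|\tilde\theta_\delta|\ge\frac12\,10^{m-2N}$ on this event, which has probability $2^{-2m-1}$. Hence

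$$
E(\tilde\theta_\delta^2)\ge\sum_{m\ge1}2^{-2m-3}\,10^{2m-4N}=\infty
$$

for every $N$. Since $\hat\theta$ is bounded, the proposition follows. $\square$
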